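# The Exact Local Arity-Four Envelope for Unsplittable Flows: A Short Proof from Three Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Four terminals with demands at most one each choose between two paths. We want to round their fractional choices with exact mean and small overload. For positive rows and one-sided error, Nikolenko determined the optimal overload on the five maximal realizable row systems: it is $(299-41\sqrt{41})/32$ on one and $9/8$ on the other four. His proof passes through a census of 2,015 facet cases in nine families and through the envelope theorems for two and three terminals.

We give a self-contained proof with no census. Apart from the unit box, the hull of the good states has only three kinds of facets, and each needs one short estimate. The estimates use a single property of the five systems: no three rows pairwise cross. The upper bound $(299-41\sqrt{41})/32$ therefore extends to every positive four-column system with this property. The one-sided three-terminal constant $9/8$ becomes a special case.

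## 1 Introduction

**Problem setting and known results.** Let $\mathbf x$ be a fractional single-source flow with largest demand $D$. Dinitz, Garg, and Goemans [2] showed that some unsplittable routing $\mathbf y$ satisfies $\mathbf y\le\mathbf x+D\mathbf 1$. Rybin [11] refuted Goemans' conjecture that such a routing can also preserve cost. To preserve all costs with overload $CD$, it suffices to write $\mathbf x$ as the mean of routings satisfying $\mathbf y\le\mathbf x+CD\mathbf 1$.

Nikolenko [8] develops a theory of these *exact-mean decompositions*. Its composition theorem, hull characterization, and one-band reduction have short proofs. The work culminates in the *exact local arity-four envelope* [8, Theorem 9.1], which gives the optimal $C$ for four two-path terminals with positive rows and one-sided error. That theorem has by far the longest proof in [8], and it is the one we reprove.

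**The idea of the proof.** Call a set of terminals *good* if sending exactly those terminals along their selected paths overloads no row by more than $C$. We must place the vector of fractional shares in the convex hull of the good sets. We describe the facets of this hull directly, without listing the possible families of good sets. Each facet comes with a few sets that must be bad. The rows witnessing their badness cannot include three that pairwise cross, and this forces the shares to satisfy the facet inequality.

**Our contributions.**

1. **A short proof.** We prove [8, Theorem 9.1] in full, including both lower bounds (Theorem 3.1). We use only elementary facts about polytopes. Table 1 compares the two proofs.
2. **One hypothesis for all five forms.** The upper bound holds for every positive four-column system without three pairwise crossing rows. Such a system can exceed $9/8$ only if it contains two triples together with their intersection (Theorem 3.2).

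| Task | In [8] | Here |
|---|---|---|
| Find the facets | census of 114 downsets and 2,015 cases | Lemma 4.1 |
| Six of the eight non-box families | binary and ternary theorems, projection, Helly check, 297 row configurations in four classes | Lemma 5.1 |
| The family $(2111;2)$ | nineteen witness patterns, two master systems, covers by regions | Lemma 5.2 |
| The family $(1111;1)$ | covers by regions, form-by-form reductions, a separate argument for $\mathsf F_0$ | Lemma 5.3 |

Table 1: The steps of the original proof and their replacements.

Section 2 discusses earlier work, and Section 3 states the theorems. Section 4 finds the facets, Section 5 proves the three inequalities, and Section 6 completes the proof. Section 7 records what remains open.

## 2 Related work

**Costs and mixtures.** Martens, Salazar, and Skutella [7] approached Goemans' conjecture through convex combinations of routings. Cost can be preserved with overload $2D$ on planar acyclic digraphs [12]. Kumar and Swamy [4] obtain overload $O(\log k)D$ on general acyclic digraphs with $k$ terminals. Ge, Xie, Li, and Li [3] use the hull of admissible route choices to characterize the counterexamples on Rybin's graph.

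**Local envelopes.** According to [8], the constant $(299-41\sqrt{41})/32$ first appeared as a lower bound in [9, 10]. We know of no proof of the five-form theorem other than that of [8], and we borrow the following from it:

- the language of bad states and witness rows;
- the fact that each form is a union of two laminar families;
- the idea of intersecting all heavy rows, and the scalar inequality that ends Lemma 5.1 (see [8, Section 9.5]);
- the function $\Phi$ in Lemma 5.3 and its maximizer (see [8, Section 9.4]), together with the extremal families.

What is new is the way these ingredients are reached, which removes the enumerations and treats all forms together.

**Covering polyhedra.** The inequalities in Lemma 4.1 are of classical types. Type (I) belongs to the covering inequalities with coefficients in $\{0,1,2\}$ of Balas and Ng [1]. Type (II) comes from Lehman's degenerate projective plane on four points [5], and (III) is a clique inequality. Identifying a facet through its tight vertices is a standard method, used for example by Lovász [6] for the matching polytope. We need none of these results as an input.

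## 3 Preliminaries

### 3.1 Convention and theorems

Let $V=\{0,1,2,3\}$. We write $013$ for $\{0,1,3\}$, $S-j$ for $S\setminus\{j\}$, and $v(S)$ for $\sum_{i\in S}v_i$.

Terminal $i$ has a demand $d_i\in(0,1]$ and sends a share $f_i\in[0,1]$ of it along its selected path. A *positive row system* is a family $\mathcal R\subseteq2^V$. A row models an arc that its terminals use exactly when they take their selected paths. A *state* is a set $S\subseteq V$, identified with its incidence vector $\mathbf z$. Its error on a row $R$ is
$$E_R(S)=\sum_{i\in R}d_i(z_i-f_i).$$

At radius $C$, a state $S$ is *bad* if $E_R(S)>C$ for some $R\in\mathcal R$, and we call such a row a *witness* of $S$. Otherwise $S$ is *good*. The *envelope* $E^+(\mathcal R)$, written $E^+_{4,\mathrm{loc}}(\mathcal R)$ in [8], is the least $C$ such that $\mathbf f$ lies in the convex hull of the good states for all $\mathbf d,\mathbf f$.

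The five forms of [8] are listed below. The parentheses only group the rows for later use.
$$
\begin{array}{llll}
\mathsf F_0:&(01,\ 013),&(02,\ 012),&0123;\\
\mathsf F_1:&(01,\ 012),&(02,\ 13),&0123;\\
\mathsf F_2:&(01,\ 012),&(03,\ 023),&0123;\\
\mathsf F_3:&(01,\ 012),&(23,\ 023),&0123;\\
\mathsf F_4:&(01,\ 23),&(02,\ 13),&0123.
\end{array}
$$
Let $\theta=(\sqrt{41}-3)/4$ be the positive root of $2\theta^2+3\theta=4$, and put
$$C_\star=\theta^3(1+\theta)=2\theta^2-\frac{\theta^3}{2}=\frac{299-41\sqrt{41}}{32}=1.139747\ldots$$

**Theorem 3.1** (exact local arity-four envelope [8, Theorem 9.1])**.** *We have $E^+(\mathsf F_0)=C_\star$ and $E^+(\mathsf F_j)=9/8$ for $1\le j\le4$.*

Two sets *cross* if they intersect and neither contains the other. The upper bounds come from the following statement.

**Theorem 3.2** (systems without three crossing rows)**.** *Suppose no three rows of $\mathcal R\subseteq2^V$ pairwise cross. Then $E^+(\mathcal R)\le C_\star$. Moreover, $E^+(\mathcal R)\le9/8$ unless $\mathcal R$ contains two distinct triples together with their intersection.*

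### 3.2 Elementary facts

Put $\bar f_i=1-f_i$, $p_i=d_if_i$, and $u_i=d_i\bar f_i$. Then $0\le u_i\le\bar f_i\le1$ and
$$E_R(S)=d(R\cap S)-p(R)=u(R\cap S)-p(R\setminus S).\tag{1}$$

By the first expression, the good states form a *downset*: subsets of good states are good. By the second, if $C\ge1$, a witness of $S$ contains at least two elements of $S$. So all singletons are good, and a witness of a pair contains that pair.

We also use the fact that two rows cross whenever their traces $R\cap S$ and $R'\cap S$ on some set $S$ cross.

## 4 The facets of a downset on four elements

This section replaces the census. Rows play no part in it.

**Lemma 4.1** (three kinds of facets)**.** *Suppose the good states form a downset containing all singletons. Every facet of their convex hull is given by $z_i\ge0$, by $z_i\le1$, or by one of the following:*

**(I)** *For a bad state $S$, with $J=\{j\in S: S-j\text{ is bad}\}$,*
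$$\sum_{j\in J}(1-z_j)+2\sum_{j\in S\setminus J}(1-z_j)\ge2.$$

**(II)** *Up to relabelling, $2z_0+z_1+z_2+z_3\le2$, where $01,02,03,123$ are bad.*

**(III)** *$z(V)\le1$, where all six pairs are bad.*

*Proof.* The hull contains $\mathbf 0$ and the unit vectors, so it has dimension four. Fix a facet $\mathbf w^{\mathsf T}\mathbf z\le\tau$ and call the good states on it *tight*. There are at least four tight states. Any nontrivial valid inequality that holds with equality on all of them defines the same facet.

If some $w_i<0$, no tight state contains $i$, and the facet is $z_i\ge0$. So let $\mathbf w\ge\mathbf 0$, with support $S$. For every tight $T$, the set $T\cap S$ is a maximal good subset of $S$. If $S$ is good, all tight states contain $S$, and the facet is some $z_i\le1$.

Suppose $S$ is bad. A good state omits at least one element of $S$, and if it omits exactly one, that element is outside $J$. Hence (I) is valid, with equality on the good states omitting exactly one element of $S$. If a tight state omits exactly two elements of $S$, both lie in $J$ by maximality, and equality holds again. So the facet is (I) unless some tight state omits at least three elements of $S$.

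In that case, since singletons are good, maximality forces $S=V$ and the state is a singleton, say $\{0\}$. All tight states are now maximal good sets. The other tight states therefore form an antichain of at least three subsets of $123$. Such an antichain consists of the three pairs or of the three singletons. These give (II) and (III), respectively, and the listed states are bad by maximality. $\square$

For example, if $01,02,12$ are bad, then $S=J=012$ turns (I) into the triangle inequality $z_0+z_1+z_2\le1$ behind Rybin's counterexample.

## 5 Three inequalities

We now test $\mathbf f$ against each kind of facet. **Throughout this section, $C\ge9/8$ and no three rows pairwise cross.**

### 5.1 Type (I): the common part of the heavy rows

The rows that can witness a subset of $S$ share a set of large weight. If dropping a shared terminal does not repair $S$, that terminal has small demand, so $\bar f_j$ is large compared with $u_j$.

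**Lemma 5.1.** *The point $\mathbf f$ satisfies every inequality of type (I).*

*Proof.* Put $\Sigma=\bar f(J)+2\bar f(S\setminus J)$ and $t=u(S)-C$. We need $\Sigma\ge2$. Since $S$ is bad, $t>0$. Since $\Sigma\ge u(S)=C+t$, we may assume $t<1$.

Call a trace $R\cap S$ of a row *heavy* if $u(R\cap S)>C$. A witness of $S$ has a heavy trace. Any two heavy traces $A,B$, possibly equal, satisfy
$$u(A\cap B)\ge u(A)+u(B)-u(S)>C-t>0.$$
Distinct inclusion-minimal heavy traces therefore cross, so there are at most two of them. Their intersection $K$ lies in every heavy trace, and $u(K)>C-t$.

Let $j\in K\cap J$, and let $R$ witness $S-j$. Then $R\cap S$ is heavy, so $j\in R$ and
$$C<E_R(S-j)=E_R(S)-d_j\le C+t-d_j.$$
Thus $d_j<t$, and $\bar f_j\ge u_j/t$.

Put $\lambda=\min\{2,1/t\}>1$. Each $j\in K$ contributes at least $\lambda u_j$ to $\Sigma$, whether or not it lies in $J$. Every other $j\in S$ contributes at least $u_j$. Hence
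$$\Sigma\ge u(S)+(\lambda-1)u(K)>2t+\lambda(C-t).$$
For $\lambda=2$, the right side is $2C>2$. For $\lambda=1/t$, it is $2t+C/t-1\ge2\sqrt{2C}-1\ge2$. $\square$

### 5.2 Type (II): one product

**Lemma 5.2.** *If $01,02,03,123$ are bad, then $2f_0+f_1+f_2+f_3\le2$.*

*Proof.* The pairs $01,02,03$ pairwise cross, so one of them has a witness containing a third terminal. By symmetry, let a witness of $02$ contain $1$. Then (1) gives
$$u_0+u_1>C,\qquad u_0+u_2>C+p_1,\qquad u_0+u_3>C,\qquad u_1+u_2+u_3>C.$$
Put $W=2u_0+u_2+u_3$. Adding the middle two inequalities, and then adding twice the first to the last, we get
$$W>2C+d_1f_1,\qquad W>3C-3d_1\bar f_1.$$
If the claim fails, then $W\le2\bar f_0+\bar f_2+\bar f_3<2+f_1=3-\bar f_1$. Since $C\ge9/8$, it follows that
$$(1-d_1)f_1>\tfrac14,\qquad(3d_1-1)\bar f_1>\tfrac38.$$
But $(1-d_1)(3d_1-1)\le\frac13$ and $f_1\bar f_1\le\frac14$. The product of the two left sides is thus at most $\frac1{12}<\frac3{32}$, a contradiction. $\square$

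### 5.3 Type (III): the two smallest demands

Only this facet can require a radius above $9/8$. Since $f(V)=\sum_ip_i/d_i$, the task is to bound how much of $p(V)$ sits on the smallest demands.

**Lemma 5.3.** *Suppose all six pairs are bad and $f(V)>1$. Then $\mathcal R$ contains two distinct triples together with their intersection, and $C<C_\star$.*

*Proof.* Relabel so that $d_0\le d_1\le d_2\le d_3$, and put $\varepsilon=C-1\ge\frac18$. For $i<j$, fix a witness $R_{ij}\supseteq ij$ of the pair $ij$. By (1),
$$p(R_{ij})<d_i+d_j-C\le d_i-\varepsilon.\tag{2}$$
Define
$$c=p(V)+\varepsilon,\qquad a=d_0,\qquad b=\min\{d_1,c\}.$$
Since $p(V)\ge af(V)>a$, we have $a<c$ and $a\le b\le c$. By (2),
$$R_{ij}=V\quad\Longrightarrow\quad d_i>c.\tag{3}$$

*Step 1: the smallest demand.* By (3), none of $R_{01},R_{02},R_{03}$ is $V$. They are not all pairs, since they would then pairwise cross. So one of them is a triple $A$.

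If $R_{01}$ is a triple, choose $A=R_{01}$ and put $\eta=1-d_1$. Otherwise $R_{01}=01$, and we put $\eta=0$. In both cases (2) gives $p(A)<a-\varepsilon-\eta$. For the terminal $k$ outside $A$, we have $p(V)+p_0\le p(A)+p(R_{0k})$. As $p(V)=c-\varepsilon$, this yields
$$p_0<2a-c-\varepsilon-\eta.\tag{4}$$

*Step 2: the second demand, when $d_1<c$.* Here $b=d_1$, and by (3) no $R_{ij}$ with $i\le1$ is $V$. For $j\in\{2,3\}$, one of $R_{01},R_{0j},R_{1j}$ must equal $01j$. Otherwise their traces on $01j$ would be its three pairs, which pairwise cross. So $012$ and $013$ are rows, and (2) gives $p(012),\,p(013)<b-\varepsilon$.

A row other than $V$ that contains $23$ would cross both of these rows, which also cross each other. Hence $A\in\{012,013\}$ and $R_{23}=V$. The latter gives $d_2>c$ by (3). The former, together with $p(V)+p_0+p_1=p(012)+p(013)$, gives
$$p_0+p_1<a+b-c-\varepsilon-\eta.\tag{5}$$

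*Step 3: summation.* Whether or not $d_1<c$, we now know that $c\le d_2\le d_3\le1$. Therefore
$$1<f(V)\le\frac{p_0}{a}+\frac{p_1}{b}+\frac{p_2+p_3}{c}=\Big(\frac1a-\frac1b\Big)p_0+\Big(\frac1b-\frac1c\Big)(p_0+p_1)+1-\frac{\varepsilon}{c}.$$
Substitute (4) and (5). If $d_1\ge c$, then $b=c$ and (5) is not needed. We obtain
$$\frac{\varepsilon}{a}<\Big(\frac1a-\frac1c\Big)(2a-c-\eta)+\Big(\frac1b-\frac1c\Big)(b-a).$$
Write $\alpha=a/c$ and $\beta=b/c$, so that $0<\alpha\le\beta\le1$. Multiplying by $\alpha$ and using $c\le1$ gives
$$\varepsilon<(1-\alpha)(2\alpha-1)+\alpha(1-\beta)\Big(1-\frac{\alpha}{\beta}\Big)-(1-\alpha)\frac{\eta}{c}.\tag{6}$$

*Step 4: the two constants.* The first term on the right of (6) is at most $\frac18\le\varepsilon$. The second is at most $(1-\beta)(1-\alpha)$. Hence (6) forces
$$\eta/c<1-\beta,\qquad\text{that is,}\qquad0\le\eta<c-b.$$
In particular $b=d_1<c$, so Step 2 applies and $012,013$ are rows. Also $\eta<1-d_1$, so $R_{01}$ is not a triple and $01$ is a row. This proves the first assertion.

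Now $\eta=0$, and adding $1$ to (6) gives
$$C<\Phi(\alpha,\beta):=(4-\beta)\alpha-\frac{1+\beta}{\beta}\,\alpha^2\le\frac{\beta(4-\beta)^2}{4(1+\beta)},$$
where we maximized the quadratic in $\alpha$. On $(0,1]$, the derivative of the last expression has the sign of $4-3\beta-2\beta^2$, so its maximum is at $\beta=\theta$. Since $4-\theta=2\theta(1+\theta)$, that maximum is $\theta^3(1+\theta)=C_\star$. $\square$

## 6 Completion of the proof

### 6.1 Upper bounds

*Proof of Theorem 3.2.* Take $C=C_\star$ if $\mathcal R$ contains two distinct triples with their intersection, and $C=9/8$ otherwise. By Lemmas 5.1–5.3, the point $\mathbf f\in[0,1]^4$ satisfies every inequality in Lemma 4.1. It therefore lies in the hull of the good states. $\square$

In each of the five forms, $0123$ crosses no row, and two rows in the same parentheses do not cross. So no three rows pairwise cross. The forms $\mathsf F_1$ and $\mathsf F_4$ have at most one triple. In $\mathsf F_2$ and $\mathsf F_3$, the two triples meet in $02$, which is not a row. Theorem 3.2 thus gives all the upper bounds of Theorem 3.1.

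### 6.2 Sharp instances

**The constant $9/8$.** Take
$$\mathbf d=(\tfrac34,1,1,1),\qquad\mathbf f=(\tfrac12,\tfrac14,\tfrac14,0),\qquad\text{so that}\quad\mathbf p=(\tfrac38,\tfrac14,\tfrac14,0).$$
Every form contains $01$, one of $02$ and $023$, and $0123$. On these rows, respectively, the states $01$, $02$, and $12$ have error exactly $9/8$.

Given $C<9/8$, increase $f_0$ slightly, so that these three states remain bad. Every good state then satisfies $z_0+z_1+z_2\le1$, while $f_0+f_1+f_2>1$. Hence every form has envelope at least $9/8$.

**The constant $C_\star$.** On $\mathsf F_0$, take
$$\mathbf d=(\theta^2,\ \theta,\ 1,\ 1),\qquad\mathbf f=(\theta/2,\ 1-\theta,\ 1-\theta^2,\ 1-\theta).$$
Then $f(V)=3-\frac32\theta-\theta^2=1$ and
$$\mathbf p=(2\theta^2-C_\star,\ \theta-\theta^2,\ 1-\theta^2,\ 1-\theta).$$
Formula (1) gives the following errors.

| State | $01$ | $02$ | $03$ | $12$ | $13$ | $23$ |
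|---|---|---|---|---|---|---|
| Row | $01$ | $02$ | $013$ | $012$ | $013$ | $0123$ |
| Error | $C_\star$ | $C_\star$ | $C_\star$ | $C_\star$ | $C_\star+\theta-\theta^2$ | $C_\star$ |

Given $C<C_\star$, increase $f_0$ slightly, so that all six pairs remain bad. Every good state then satisfies $z(V)\le1$, while $f(V)>1$. Hence $E^+(\mathsf F_0)\ge C_\star$. This completes the proof of Theorem 3.1. $\square$

## 7 Discussion and open problems

*Remark 1 (three terminals).* Theorem 3.2 applies to $\{01,02,012\}$, where terminal $3$ lies in no row. The first instance of Section 6.2 also applies, with $012$ in place of $0123$. So the positive ternary core has one-sided envelope exactly $9/8$, as in [8, Theorem 8.14]. We do not reprove the two-sided part of that theorem.

*Remark 2 (beyond the five forms).* The system $\{01,12,23,012,123,0123\}$ has six rows, so none of the five forms contains it. Its crossing graph is a five-cycle, so Theorem 3.2 applies. Renaming $1,2,0,3$ as $0,1,2,3$ shows that it contains $\mathsf F_0$. Its envelope is therefore exactly $C_\star$.

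Like [8, Theorem 9.1], our theorems concern four columns, positive rows, and one-sided error. The proof of Lemma 5.1, however, never uses the number of terminals. In any positive system without three pairwise crossing rows, an inequality of type (I) therefore cannot force a radius above $9/8$.

**Open Problem 7.1** (five terminals)**.** *Determine the largest one-sided envelope of a positive five-column system without three pairwise crossing rows, and identify the facets responsible for it.*

**Open Problem 7.2** (two-sided error)**.** *Determine the two-sided envelopes of the five forms. The good states then need not form a downset, so Lemma 4.1 does not apply.*
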